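# Random loss of links in the hyper-linked environment

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lee and Borodin proved that PageRank, randomized HITS and randomized SALSA are stable, each with a constant of order $1/\epsilon$, where $\epsilon$ is the probability of resetting to a uniformly random page. We ask how much *random* loss these algorithms tolerate on an arbitrary graph, and find that they differ. Suppose that links are removed independently with probability $\delta$, where $\delta,\epsilon\le 1/2$. For randomized HITS and randomized SALSA, the worst case over all graphs of the expected $L_1$ change of the authority vector is

$$\Theta\big(\min\{1,\ \delta/\epsilon,\ \delta/\sqrt\epsilon+\delta\ln(1/\delta)\}\big).$$

For PageRank it is $\Theta(\min\{1,\delta/\epsilon\})$. The critical loss rate is therefore $\sqrt\epsilon$ for the first two algorithms and $\epsilon$ for PageRank. When whole pages are removed independently, the critical rate of randomized SALSA is $\sqrt{\epsilon/\ln(1/\epsilon)}$.

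**keywords** Link analysis, stability, percolation, PageRank, HITS, SALSA

## 1 Introduction

A link analysis algorithm rarely sees the whole of the graph it is meant to rank, since links disappear and crawlers miss them. Lee and Borodin [1], following [2, 3], call an algorithm stable if its output moves by at most a constant times the weight of the perturbed pages. They prove stability for PageRank [4], for randomized HITS (RHITS) [5, 6], and for their own randomized version (RSALSA) of SALSA [7]. All three constants have order $1/\epsilon$, so these theorems do not separate the algorithms. The experiments of [1] use a different kind of perturbation: they remove pages at random.

This suggests a question. *On an arbitrary graph, what fraction of the links, or of the pages, can be lost at random before the weights change appreciably?*

The natural guess is a fraction $\epsilon$. The surfer follows about $1/\epsilon$ links between resets, so at a higher loss rate a typical route is broken. The coupling method of [1, 2] accordingly bounds the expected change by $O(\delta/\epsilon)$ at loss rate $\delta$. We know of no better published bound that holds for all graphs. Later results on perturbed chains use mixing times or spectral gaps [8, 9], and other analyses assume a random graph model [10, 11]. Random edge deletion has also been studied for combinatorial algorithms, under the name of average sensitivity [12].

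The guess is right for PageRank and wrong for the other two algorithms. We show the following.

1. PageRank has critical loss rate $\epsilon$, for links and for pages.
2. RSALSA and RHITS have critical rate $\sqrt\epsilon$ for independent loss of links. We determine their worst-case expected change up to absolute constants for all $\delta,\epsilon\le1/2$.
3. For independent loss of pages, RSALSA has critical rate $\sqrt{\epsilon/\ln(1/\epsilon)}$. For RHITS we locate the transition only between this value and $\sqrt\epsilon$.

Thus for $\epsilon\ll\delta\ll\sqrt\epsilon$, link removal can break almost every route of the surfer while the weights of RSALSA and RHITS hardly move. No assumption on size, degrees or connectivity is needed. The upper bound for links also holds for PageRank on undirected graphs.

The proofs treat the graph as an electrical network. The closest work in spirit is on localization of electrical flows [13, 14], which bounds the total interaction between edges with factors logarithmic in the size of the graph. Here we need bounds that are free of the size and that survive many simultaneous deletions, including deletions that disconnect the graph. We use several classical ideas: Foster's trace identity [15], Moser's logarithmic test function [16], entropy bounds on gradients as in [17], and the semigroup approach to $L_1$ Poincaré inequalities [18, 19]. The forms we need are proved in the Appendix.

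## 2 Overview of algorithms

Let $G=(V,E)$ be a directed graph on $N$ pages, without loops or repeated links. Let $B(i)$ be the set of pages linking to $i$, and $F(k)$ the set of pages to which $k$ links. Put $d_i=|B(i)|$ and $f_k=|F(k)|$. The *authorities* are $\mathcal A=\{i:d_i>0\}$ and the *hubs* are $\mathcal H=\{k:f_k>0\}$.

For each link $k\to i$ put $R_{ki}=1/f_k$ and $S_{ik}=1/d_i$, all other entries being zero. A bar over a matrix means that its zero rows are replaced by the uniform vector $U$. This is the convention of [1] for PageRank and RHITS, and we use it for RSALSA too. Weight vectors are rows.

### 2.1 PageRank, RSALSA and RHITS

The authority vector $a$ is the probability vector defined by

- PageRank: $a=\epsilon U+(1-\epsilon)a\overline R$;
- RSALSA: $a=\epsilon U+(1-\epsilon)a\overline{SR}$;
- RHITS: $a=\epsilon U+(1-\epsilon)h\overline R$ and $h=\epsilon U+(1-\epsilon)a\overline S$.

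### 2.2 A common form for RSALSA and RHITS

For both algorithms, $a$ is proportional to

$$\hat a=(1-\beta^2)(\mathbf 1+\beta\rho\,\mathbf 1R)(I-\beta^2SR)^{-1}.\tag{1}$$

For RSALSA this is immediate, with $\beta=\sqrt{1-\epsilon}$ and $\rho=0$. For RHITS take $\beta=1-\epsilon$. Its equations read $a=r\mathbf 1+\beta hR$ and $h=r'\mathbf 1+\beta aS$, where $Nr=\epsilon+\beta r'(N-|\mathcal H|)$ and $Nr'=\epsilon+\beta r(N-|\mathcal A|)$. This gives (1) with

$$\rho=\frac{r'}{r}=\frac{N+\beta(N-|\mathcal A|)}{N+\beta(N-|\mathcal H|)}\in[1/2,2].$$

Write $\lambda=\beta\rho$ and $\gamma=(1-\beta^2)/\beta^2$. For $\epsilon\le1/2$ we have $\epsilon\le\gamma\le6\epsilon$. Since $SR$ is stochastic on $\mathcal A$ and zero elsewhere, $\hat a_i=1-\beta^2$ off $\mathcal A$, and

$$\|\hat a\|_1=|\mathcal A|+\lambda|\mathcal H|+(1-\beta^2)(N-|\mathcal A|).\tag{2}$$

## 3 Definitions and notations

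Throughout, $0<\delta,\epsilon\le1/2$. The letters $c,C$ and the symbols $O,\Theta$ stand for, or hide, positive absolute constants. A tilde marks a quantity computed in the perturbed graph $\partial G$.

In *link removal*, each link is deleted independently with probability $\delta$. In *page removal*, each page is selected independently with probability $\delta$ and loses all its links. The set $V$ stays fixed, as in the definition of a perturbation in [1].

**Definition 1.** *The link sensitivity of an algorithm $T$ is*

$$\mathrm{Link}_T(\delta,\epsilon)=\sup_G\ \mathbb E\,\|a^T(G)-a^T(\partial G)\|_1,$$

*where $\partial G$ is obtained by link removal and $G$ ranges over graphs of all sizes. The page sensitivity $\mathrm{Page}_T(\delta,\epsilon)$ is defined in the same way from page removal.*

**Definition 2.** *A sensitivity has critical rate $\delta^*(\epsilon)$ if, as $\epsilon\to0$, it tends to zero exactly when $\delta=o(\delta^*(\epsilon))$.*

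Two observations are used in the lower bounds. First, consider two pages and one link. Each of the three algorithms gives the head at least $3/2$ times the weight of the tail, and gives equal weights once the link is gone. Hence

$$\mathrm{Link}_T,\ \mathrm{Page}_T\ \ge\ \delta/5.\tag{3}$$

Second, if $G$ has at most $1/\delta$ links, then a given link is the only one removed with probability at least $\delta/4$. Hence

$$\mathrm{Link}_T\ \ge\ \frac\delta4\sum_{e\in E}\|a(G-e)-a(G)\|_1.\tag{4}$$

The same holds with pages in place of links.

## 4 Results

### 4.1 Sensitivity of PageRank

We begin with the baseline. Its upper bound is the argument of [1, 2], averaged over the perturbation.

**Proposition 1.** *For each of the three algorithms, both sensitivities are at most $6\delta/\epsilon$. For PageRank, both are $\Theta(\min\{1,\delta/\epsilon\})$.*

*Proof.* If $a=\epsilon U+(1-\epsilon)aP$ with $P$ stochastic, subtracting the perturbed equation gives $\|\tilde a-a\|_1\le\epsilon^{-1}\sum_ia_i\|\tilde P_i-P_i\|_1$. One step of the surfer uses at most two links and three pages. A step that survives is at least as likely as before. So $\mathbb E\|\tilde P_i-P_i\|_1\le6\delta$. For RHITS the same reasoning gives $\mathbb E\|\tilde a-a\|_1\le(1-\epsilon)\mathbb E\|\tilde h-h\|_1+6\delta$, and also this inequality with $a$ and $h$ exchanged.

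For the lower bound take a directed cycle on $N=\lfloor1/\max(\delta,\epsilon)\rfloor$ pages. By (3) we may assume that $N$ is large. Removing one link or one page leaves a path with at least $N-1$ pages. Its $r$-th page has weight proportional to $1-(1-\epsilon)^r\in[r\epsilon/2,r\epsilon]$. The first $\lfloor N/8\rfloor$ pages now have total weight at most $1/32+o(1)$, against $1/8-o(1)$ before. Apply (4). ∎

### 4.2 RSALSA and RHITS under link removal

The next proposition is our main result.

**Proposition 2 (Appendix).** *For $T=$ RSALSA and for $T=$ RHITS,*

$$\mathrm{Link}_T(\delta,\epsilon)=\Theta\Big(\min\Big\{1,\ \frac\delta\epsilon,\ \frac{\delta}{\sqrt\epsilon}+\delta\ln\frac1\delta\Big\}\Big).$$

*In particular the critical rate is $\sqrt\epsilon$.*

The idea is to split the effect of removing a link into a linear part and a correction. The correction is large only for links that are nearly bridges, and Foster's identity limits the number of those. The linear parts largely cancel when the removals are independent.

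The two terms of the sum come from the following graphs. In all our examples, hubs and authorities are distinct pages.

*Example 1.* The authorities are $0,\dots,\ell$. For $1\le j\le\ell$, a hub $k_j$ links to $j-1$ and $j$. A further $\ell$ hubs link to $\ell-1$ and $\ell$. This graph produces the term $\delta/\sqrt\epsilon$.

*Example 2.* Take a complete binary tree of depth $\ell$ and let $n_0=4^\ell$. Each node at depth $r$ owns a block of $n_0/2^r$ authorities. If $r<\ell$, it also owns $2^r$ hubs, each linking to every page in its own block and in the blocks of its two children. This graph produces the term $\delta\ln(1/\delta)$.

The second example also shows that independence is essential.

**Proposition 3 (Appendix).** *For RSALSA and RHITS and all sufficiently small $\epsilon$, there are a graph and a random set of links, containing each link with probability $O(\epsilon)$, whose removal always changes the authority vector by at least $1/10$ in $L_1$.*

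Consequently, no inequality that charges a fixed cost to each removed link can imply Proposition 2.

The upper bound also transfers to PageRank when links are symmetric.

**Proposition 4 (Appendix).** *Remove each edge of an undirected graph without isolated vertices independently with probability $\delta$. The expected $L_1$ change of its PageRank vector is $O(\delta/\sqrt\epsilon+\delta\ln(1/\delta))$.*

### 4.3 RSALSA and RHITS under page removal

**Proposition 5 (Appendix).** *For $T=$ RSALSA and for $T=$ RHITS,*

$$\mathrm{Page}_T(\delta,\epsilon)\le C\delta\sqrt{\frac{\ln(1/(\delta\epsilon))}{\epsilon}}.$$

*Moreover,*

$$\mathrm{Page}_{\rm RSALSA}\ge c\min\Big\{1,\ \delta\sqrt{\frac{\ln(1/\epsilon)}{\epsilon}}\Big\},\qquad \mathrm{Page}_{\rm RHITS}\ge c\min\Big\{1,\ \frac\delta{\sqrt\epsilon}\Big\}.$$

*In particular the critical rate of RSALSA is $\sqrt{\epsilon/\ln(1/\epsilon)}$.*

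The logarithm in the lower bound comes from the following graph.

*Example 3.* The authorities are $0,\dots,\ell$, where $\ell=bq$ for positive integers $b,q$. For $0\le r<\ell$, there are $t_r=2^{\lfloor r/b\rfloor}$ hubs linking to $r$ and $r+1$.

## 5 Conclusions

Random loss separates algorithms whose stability bounds in [1] have the same order. Alternating backward and forward steps raises the critical rate of link loss from $\epsilon$ to $\sqrt\epsilon$. These statements concern the worst graph and small $\epsilon$, so they do not conflict with the good behaviour of PageRank observed in [1] at $\epsilon=0.1$.

One gap remains. For RHITS under page removal, our bounds on the tolerable rate differ by a factor $\sqrt{\ln(1/\epsilon)}$.

## 6 Appendix

### Four lemmas

A *network* on a finite set consists of symmetric conductances $w_{ij}\ge0$, killing rates $\kappa_i>0$, and a source vector $s\ge0$ of mass $\sigma=\|s\|_1$. Let $(Ly)_i=\sum_jw_{ij}(y_i-y_j)$, and put

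$$M=L+\operatorname{diag}(\kappa),\qquad K=M^{-1}\operatorname{diag}(\kappa),\qquad x=sM^{-1},\qquad p=sK.$$

The matrix $M$ is positive definite, $M^{-1}$ has nonnegative entries, and $K$ is stochastic. Hence

$$p_i=\kappa_ix_i,\qquad xL=s-p,\qquad \|p\|_1=\sigma,\qquad x_i=\sum_jK_{ij}\frac{s_j}{\kappa_j}\le\max_j\frac{s_j}{\kappa_j}.$$

We assume $x>0$, which holds in every application. Sums over $i,j$ run over ordered pairs, and $K_i$ denotes a row of $K$.

**Lemma 1.** *If $\kappa$ is lowered to $\kappa'>0$, the new vector $p'$ satisfies $\|p'-p\|_1\le2\sum_i(1-\kappa_i'/\kappa_i)p_i$.*

*Proof.* Let $r_i=(\kappa_i-\kappa'_i)x_i$. Then $xM'=s-r$, so $p-r=(s-r)K'$. Thus $p'-p=rK'-r$. ∎

**Lemma 2.** *Suppose $x\le\mu$ and $0<\tau<1$. Put $x^-=\min(x,\tau\mu)$ and $x^+=\max(x,\tau\mu)$. Then*

$$\sum_{i,j}w_{ij}(x^-_i-x^-_j)^2\le2\tau\mu\sigma,\qquad \sum_{i,j}w_{ij}\frac{(x^+_i-x^+_j)^2}{x_i+x_j}\le2\sigma\ln\frac1\tau.$$

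*Proof.* For $\psi\ge0$,

$$\sum_{i,j}w_{ij}(x_i-x_j)(\psi_i-\psi_j)=2(s-p)\cdot\psi\le2\sigma\max\psi.$$

Take $\psi=x^-$ for the first inequality and $\psi=\ln(x^+/(\tau\mu))$ for the second. In the second case, $x_i\ge x_j$ implies $x_i-x_j\ge x_i^+-x_j^+$ and $\psi_i-\psi_j\ge(x_i^+-x_j^+)/x_i$. ∎

**Lemma 3.** *Let $\mathcal Q(g)=\sum_{i,j}x_iw_{ij}(g_i-g_j)^2$. Let $K^-=\min(K,\delta)$ and $K^+=\max(K,\delta)$, entrywise. Then*

- *(a) $\mathcal Q(K\varphi)\le\sigma$ whenever $\|\varphi\|_\infty\le1$;*
- *(b) $\mathcal Q(K^-_{\cdot v})\le2\delta p_v$ for each column $v$;*
- *(c) $\sum_{i,j}x_iw_{ij}\|K_i^+-K_j^+\|_1^2\le4\sigma\ln(1/\delta)$.*

*Proof.* Let $\Phi\ge0$ be convex with Lipschitz derivative, and put $D(t,r)=\Phi(t)-\Phi(r)-\Phi'(r)(t-r)$. For $g=K\varphi$ we have $(Lg)_i=\kappa_i(\varphi_i-g_i)$. Hence

$$\sum_{i,j}x_iw_{ij}D(g_j,g_i)=\sum_i(p_i-s_i)\Phi(g_i)+\sum_ip_i\Phi'(g_i)(\varphi_i-g_i)\le\sum_ip_i\Phi(\varphi_i).\tag{5}$$

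Taking $\Phi(t)=t^2$ gives (a).

For the other parts let $\varphi$ be the indicator of $v$, and let $\Phi(0)=\Phi'(0)=0$. If $\Phi''\ge u$ on an interval of length $l$ lying between $r$ and $t$, then $D(t,r)\ge ul^2/2$.

For (b), take $\Phi''=2$ on $[0,\delta]$ and $\Phi''=0$ beyond. Then $D(K_{jv},K_{iv})\ge(K^-_{iv}-K^-_{jv})^2$ and $\Phi(1)\le2\delta$.

For (c), take $\Phi''(t)=1/t$ for $t>\delta$ and $\Phi''=0$ below. Then $\Phi(1)\le\ln(1/\delta)$ and

$$(K^+_{iv}-K^+_{jv})^2\le2(K_{iv}+K_{jv})\,D(K_{jv},K_{iv}).$$

By Cauchy–Schwarz, $\|K_i^+-K_j^+\|_1^2\le4\sum_vD(K_{jv},K_{iv})$. Now sum (5) over $v$. ∎

The last lemma is a variant of the standard semigroup argument. Let $E'$ be the set of links that survive link removal, and write $D_eZ(E')=Z(E'\setminus e)-Z(E'\cup e)$.

**Lemma 4.** *Let $Z$ be a real function of $E'$. Suppose that $D_eZ(E')=y_e(E')+z_e(E')$ for all $E'$ and all $e\in E'$. Then*

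$$\mathbb E|Z-\mathbb EZ|\le2\delta\,\mathbb E\sum_{e\in E'}|y_e|+3\sqrt\delta\ \mathbb E\Big(\sum_{e\in E'}z_e^2\Big)^{1/2}.$$

*Proof.* The left side is $\operatorname{Cov}(Z,\psi)$, where $\psi=\operatorname{sign}(Z-\mathbb EZ)$. Form $E''$ from $E'$ by independently keeping the status of each link with probability $t$ and resampling it otherwise. Let $\eta_e=\mathbb E[D_e\psi(E'')\mid E']$. Then

$$\operatorname{Cov}(Z,\psi)=\delta(1-\delta)\int_0^1\mathbb E\sum_{e\in E}\eta_eD_eZ\,dt=\delta\int_0^1\mathbb E\sum_{e\in E'}\eta_eD_eZ\,dt.$$

The first equality follows by expanding in the orthonormal product basis, where a term of degree $j\geq1$ receives the factor $\int_0^1jt^{j-1}dt=1$. The second holds because $\eta_eD_eZ$ does not depend on the status of $e$.

Clearly $|\eta_e|\le2$. Given $E'$, the statuses in $E''$ are independent, and each $e\in E'$ is absent with probability $u=(1-t)\delta\le1/2$. Bessel's inequality for this conditional law gives $u(1-u)\sum_{e\in E'}\eta_e^2\le1$. Use the first bound on the $y_e$, and the second with Cauchy–Schwarz on the $z_e$. Finally, $\delta\int_0^1\sqrt{2/u}\,dt=2\sqrt{2\delta}$. ∎

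### The network of a graph

Give $\mathcal A$ the conductances

$$w_{ij}=\sum_{k\in B(i)\cap B(j)}\frac1{f_k}=d_i(SR)_{ij}.$$

With $\kappa_i=\gamma d_i$ and $s=\mathbf 1+\lambda\mathbf 1R$, equation (1) says that $p=\hat a$ on $\mathcal A$.

We first remove links while holding $\mathcal A$, $\kappa$ and $s$ fixed, and write $p(G')$ for the resulting vector on a subgraph $G'$. For a link $e=(k\to i)$, define the column vector

$$b_e=\mathbf 1_{\{i\}}-\frac1{f_k}\mathbf 1_{F(k)}.$$

Write $\nabla_ey=b_e\cdot y$ for a vector $y$, and $\nabla_eK=b_e^{\top}K$. Put $\theta_e=f_k/(f_k-1)\le2$. If $f_k=1$, then $b_e=0$ and we put $\theta_e=1$.

The contribution of hub $k$ to $L$ is the orthogonal projection onto the vectors of sum zero supported on $F(k)$. Therefore $L=\sum_eb_eb_e^{\top}$. Removing $e$ subtracts the projection onto $b_e$, which is $\theta_eb_eb_e^{\top}$.

Let $\omega_e=\theta_eb_e^{\top}M^{-1}b_e$. Since $M$ stays positive definite after the removal, $0\le\omega_e<1$. Also

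$$\sum_e\omega_e\le2\operatorname{tr}(LM^{-1})\le2|\mathcal A|.$$

Put $\Delta_e=p(G-e)-p(G)$. The resolvent identity gives $\Delta_e=\theta_e(\nabla_ex)\,b_e^{\top}K(G-e)$ and $(1-\omega_e)b_e^{\top}K(G-e)=\nabla_eK$. Since $\theta_e\|b_e\|_1\le2$, we obtain

$$\|\Delta_e\|_1\le2|\nabla_ex|,\qquad \Delta_e=\omega_e\Delta_e+\theta_e(\nabla_ex)\nabla_eK.\tag{6}$$

**Lemma 5.** *Let $n=|\mathcal A|$, $s=\mathbf 1$ and $\gamma>0$, and let $\kappa_i\ge\gamma\max(1,d_i)$ be held fixed. Under link removal,*

$$\mathbb E\|p(\partial G)-p(G)\|_1\le33\,n\delta\big(\gamma^{-1/2}+\ln(1/\delta)\big).$$

*Proof.* The hypothesis on $\kappa$ passes to subgraphs. So the deterministic estimates below hold for every subgraph of $G$, on the fixed set $\mathcal A$.

**Step 1: the corrections.** We have $x\le1/\gamma$, and so $\sum_e(\nabla_ex)^2=(s-p)\cdot x\le n/\gamma$. By (6), Cauchy–Schwarz and $\sum_e\omega_e^2\le2n$,

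$$\sum_e\omega_e\|\Delta_e\|_1\le3n/\sqrt\gamma.\tag{7}$$

**Step 2: weights on links.** For $e=(k\to i)$ put $m_e=x_i+f_k^{-1}\sum_{j\in F(k)}x_j$. Then $|\nabla_ex|\le m_e$ and $\sum_em_e=2\sum_id_ix_i\le2n/\gamma$. For every vector $g$ and every matrix $Y$,

$$\sum_em_e(\nabla_eg)^2=\mathcal Q(g),\qquad \sum_em_e\|\nabla_eY\|_1^2\le5\sum_{i,j}x_iw_{ij}\|Y_i-Y_j\|_1^2.\tag{8}$$

Both are checked one hub at a time. Let the indices range over $F(k)$, and let a bar denote the mean over that set. The identity follows from

$$\sum_j(g_i-g_j)^2=f_k(g_i-\bar g)^2+\sum_j(g_j-\bar g)^2.$$

The inequality follows from

$$f_k\|Y_i-\bar Y\|_1^2\le\sum_j\|Y_i-Y_j\|_1^2,\qquad \sum_j\|Y_j-\bar Y\|_1^2\le4\sum_j\|Y_i-Y_j\|_1^2.$$

In each case, multiply by $x_i/f_k$ and sum over $i$.

**Step 3: the mean.** For $\|\varphi\|_\infty\le1$, Cauchy–Schwarz, (8) and Lemma 3(a) give

$$\sum_e\theta_e|\nabla_ex|\,|\nabla_e(K\varphi)|\le2\sqrt{2n/\gamma}\,\sqrt n\le3n/\sqrt\gamma.$$

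With (6) and (7), this yields $\|\sum_e\Delta_e\|_1\le6n/\sqrt\gamma$. Let $G_t$ be the result of link removal at rate $t$. Differentiating the product measure,

$$\frac{d}{dt}\,\mathbb E\,p(G_t)=\frac1{1-t}\,\mathbb E\sum_{e\in G_t}\Delta_e(G_t).$$

Hence $\|\mathbb E\,p(\partial G)-p(G)\|_1\le12n\delta/\sqrt\gamma$.

**Step 4: the fluctuation.** Define $x^\pm$ as in Lemma 2, with $\mu=1/\gamma$ and $\tau=\delta$. Since $\nabla_e$ annihilates constants, (6) gives $\Delta_e=y_e+z_e$, where

$$y_e=\omega_e\Delta_e+\theta_e(\nabla_ex^+)\nabla_eK^+,\qquad z_e=\theta_e(\nabla_ex^-)\nabla_eK+\theta_e(\nabla_ex^+)\nabla_eK^-.$$

For $e=(k\to i)$, Cauchy–Schwarz gives

$$\frac{(\nabla_ex^+)^2}{m_e}\le\frac1{f_k}\sum_{j\in F(k)}\frac{(x_i^+-x_j^+)^2}{x_i+x_j}.$$

By Lemma 2, the sum of this over $e$ is at most $2n\ln(1/\delta)$. By (8) and Lemma 3(c), $\sum_em_e\|\nabla_eK^+\|_1^2\le20n\ln(1/\delta)$. With (7), it follows that

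$$\sum_e\|y_e\|_1\le3n/\sqrt\gamma+13n\ln(1/\delta).$$

For the first term of $z_e$, use Minkowski's inequality and $\sum_vK_{jv}=1$. Then use Cauchy–Schwarz, $\|b_e\|_2\le1$ and Lemma 2:

$$\sum_v\Big(\sum_e(\nabla_ex^-)^2(\nabla_eK_{\cdot v})^2\Big)^{1/2}\le\sum_j\Big(\sum_e(\nabla_ex^-)^2b_e(j)^2\Big)^{1/2}\le\Big(n\sum_e(\nabla_ex^-)^2\Big)^{1/2}\le n\sqrt{\delta/\gamma}.$$

For the second term, note that $|\nabla_ex^+|\le\min(m_e,1/\gamma)$, so $(\nabla_ex^+)^2\le m_e/\gamma$. By (8) and Lemma 3(b),

$$\sum_v\Big(\sum_e(\nabla_ex^+)^2(\nabla_eK^-_{\cdot v})^2\Big)^{1/2}\le\sum_v\sqrt{2\delta p_v/\gamma}\le n\sqrt{2\delta/\gamma}.$$

Therefore $\sum_v(\sum_ez_e(v)^2)^{1/2}\le5n\sqrt{\delta/\gamma}$. Apply Lemma 4 to each coordinate $p_v$ and sum over $v$:

$$\mathbb E\|p(\partial G)-\mathbb E\,p(\partial G)\|_1\le21n\delta/\sqrt\gamma+26n\delta\ln(1/\delta).$$

Adding the bound of Step 3 proves the lemma. ∎

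### Proof of Proposition 2: upper bound

Write $\Gamma=\delta/\sqrt\epsilon+\delta\ln(1/\delta)$. By Proposition 1 and the trivial bound $2$, it is enough to prove the bound $C\Gamma$.

We make two reductions, which apply to page removal as well. First,

$$\|\tilde a-a\|_1\le2\,\|\hat a(\partial G)-\hat a(G)\|_1\big/\|\hat a(G)\|_1.\tag{9}$$

Second, we may hold $\rho$ fixed. This matters only for RHITS. There $|\tilde\rho-\rho|\le2(|\mathcal A\setminus\tilde{\mathcal A}|+|\mathcal H\setminus\tilde{\mathcal H}|)/N$, which has expectation at most $8\delta$. Replacing $\tilde\rho$ by $\rho$ changes $\hat a(\partial G)$ by at most $|\tilde\rho-\rho|\,|\mathcal H|$, and $|\mathcal H|\le4\|\hat a(G)\|_1$ by (2). The expected cost in (9) is $O(\delta)$.

Let $\hat a_0$ denote (1) with $\rho=0$, for either value of $\beta$. Take $\kappa_i=\gamma d_i$ and $s=\mathbf 1$, so that $p(G)=\hat a_0(G)$ on $\mathcal A$. Let $p'$ belong to the network of $\partial G$ with $\kappa_i'=\gamma\max(1,\tilde d_i)$. By Lemma 1,

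$$\|p'-p(\partial G)\|_1\le2\sum_i(1-\tilde d_i/d_i)\,p_i(G)+2\|p(\partial G)-p(G)\|_1.$$

The first term has expectation $2\delta|\mathcal A|$. On $\mathcal A$, the vectors $p'$ and $\hat a_0(\partial G)$ agree except at pages that lost every backward-link, where they differ by at most $1$. The expected number of such pages is at most $\delta|\mathcal A|$. Lemma 5 now gives

$$\mathbb E\|\hat a_0(\partial G)-\hat a_0(G)\|_1\le C|\mathcal A|\,\Gamma.\tag{10}$$

By (2) and (9), this settles RSALSA.

For RHITS, the identity $R(I-\beta^2SR)^{-1}=(I-\beta^2RS)^{-1}R$ gives

$$\hat a(G)=\hat a_0(G)+\lambda\,\hat a_0(G^{\rm rev})R,$$

where $G^{\rm rev}$ has all links reversed. The vector $\hat a_0(G^{\rm rev})$ has mass $|\mathcal H|$ on $\mathcal H$, and each row of $R$ changes by at most $2\delta$ in expected $L_1$ norm. Applying (10) to $G$ and to $G^{\rm rev}$ bounds the expected change of $\hat a$ by $C(|\mathcal A|+\lambda|\mathcal H|)\Gamma$. Again (2) and (9) finish the proof. ∎

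### Proof of Proposition 2: lower bound

Put

$$\Lambda_1=\min(1/\delta,\ \epsilon^{-1/2}),\qquad \Lambda_2=\min(1/\epsilon,\ \ln(1/\delta)).$$

The minimum in the proposition is at most $\delta(\Lambda_1+\Lambda_2)$. It therefore suffices to prove the lower bounds $c\delta\Lambda_1$ and $c\delta\Lambda_2$. In each case, (3) lets us assume that the relevant $\Lambda$ is large.

In all three examples the authorities form levels $0,\dots,\ell$, each hub joins two consecutive levels, and $x$ has a constant value $x_r$ on level $r$. Let $W_r$ be the total conductance between levels $r$ and $r+1$. Summing $xL=s-p$ over the levels up to $r$ gives

$$J_r:=W_r(x_r-x_{r+1})=s(\text{levels}\le r)-p(\text{levels}\le r)\in[-\sigma,\sigma].\tag{11}$$

**Example 1.** Take $\ell=\lfloor\Lambda_1/40\rfloor$. There are $4\ell\le1/\delta$ links, and $\gamma\ell^2\le1/200$. Also $\sigma=\ell+1+2\lambda\ell$ and $W_r\ge1/2$.

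Since $\sum_i\gamma d_ix_i=\sigma$, some level has $\gamma x_r\le\sigma/(4\ell)$. By (11), every level has $\gamma x_r\le(1+8\gamma\ell^2)\sigma/(4\ell)$. For $1\le j<\ell$, the pages $0,\dots,j-1$ have fewer than $2j$ backward-links in total. Their mass under $\hat a$ is therefore at most

$$j\big(\tfrac34+\lambda\big)(1+8\gamma\ell^2)\le j\big(\tfrac78+\lambda\big).$$

Removing the link $k_j\to j$ cuts these pages off together with $j$ hubs. Their mass becomes exactly $j(1+\lambda)$. The sets $\mathcal A$ and $\mathcal H$ do not change, so neither do $\lambda$ and $\|\hat a\|_1=\Theta(\ell)$. Thus $a$ changes by at least $cj/\ell$. Summing over $j$ in (4) gives $\mathrm{Link}_T\ge c\delta\Lambda_1$.

**Example 2.** Take $\ell=\lfloor\Lambda_2/1200\rfloor$, and assume $\ell\geq20$. There are fewer than $2\cdot8^\ell\le1/\delta$ links, and $\gamma\ell\le1/200$. If $\gamma<2^{1-\ell/2}$, then $\epsilon\le\ell^{-2}$, so $\ell\le\Lambda_1$ and Example 1 suffices. Assume therefore that $\gamma\ge2^{1-\ell/2}$.

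Each level has $n_0$ pages, there are fewer than $n_0/3$ hubs, and $\sigma\le(\ell+2)n_0$. We have $W_r=2^{r-1}n_0$. The in-degree is at most $2^{r+1}$ on level $r$, and equals $2^{\ell-1}$ on level $\ell$. By (11),

$$x_r\le x_\ell+\frac{4\sigma}{2^rn_0}\le\frac{\sigma}{\gamma2^{\ell-1}n_0}+\frac{4\sigma}{2^rn_0}.$$

Consequently, for $\ell/4\le r\le\ell/2$,

$$p(\text{levels}\le r)\le\sigma\big(2^{3-\ell/2}+8\gamma\ell\big)\le\frac\sigma{20},\qquad s(\text{levels}\le r)\ge(r+1)n_0\ge\frac\sigma4.\tag{12}$$

For these $r$, let $E_r$ be the set of the $2^rn_0$ links from hubs at depth $r$ to level $r+1$. Each has $|\nabla_ex|=(x_r-x_{r+1})/2$. Hence $\sum_{e\in E_r}|\nabla_ex|=J_r\ge\sigma/5$.

We claim that $\|\nabla_eK\|_1\ge1/4$ for $e\in E_r$. Suppose that $e$ leads from a hub of the node $\nu$ into the block of its child $\nu_0$. Let $\varphi$ be $1$ on the subtree of $\nu_0$, be $-1$ on the subtree of its sibling, and be $0$ elsewhere. The vector $g=K\varphi$ changes sign when these two subtrees are exchanged. Its mean over the targets of a hub of $\nu$ is therefore zero. On the subtree of $\nu_0$ it has a constant value $g_j\le1$ on level $j$, and $\nabla_eg=g_{r+1}$.

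This subtree has $n_1=n_0/2^{r+1}$ pages on each level. On it, $Lg=\kappa(1-g)\ge0$, and the sum of $Lg$ over the subtree is $J=2^rn_1g_{r+1}$. Summing only over the levels beyond $j$, or only over the last level, gives

$$2^{j-1}n_1(g_{j+1}-g_j)\le J\quad(r<j<\ell),\qquad \gamma2^{\ell-1}n_1(1-g_\ell)\le J.$$

Hence $1-g_{r+1}\le g_{r+1}(2+2^{r+1-\ell}/\gamma)\le3g_{r+1}$, which proves the claim.

By (6), $\|\Delta_e\|_1\ge|\nabla_ex|\,\|\nabla_eK\|_1$. So

$$\sum_r\sum_{e\in E_r}\|\Delta_e\|_1\ge(\ell/4-1)\,\sigma/20.$$

It remains to update $\kappa$ and $s$. Removing $e=(k\to i)\in E_r$ leaves $\mathcal A$, $\mathcal H$ and $\|\hat a\|_1\le2\sigma$ unchanged. It changes $s$ by $2\lambda/f_k$ in $L_1$, and it lowers $\kappa_i$ by the fraction $1/d_i\le1/4$. By Lemma 1,

$$\|\hat a(G-e)-\hat a(G)\|_1\ge\tfrac12\|\Delta_e\|_1-\frac{2p_i}{d_i}-\frac{2\lambda}{f_k}.$$

The subtracted terms sum to at most $4\sigma$ over all links. Therefore $\sum_e\|a(G-e)-a(G)\|_1\ge\ell/320-3$, and (4) gives $\mathrm{Link}_T\ge c\delta\Lambda_2$. ∎

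### Proof of Proposition 3

Take Example 2 with $\ell=\lfloor1/(200\gamma)\rfloor$. Estimate (12) used only $\ell\ge20$ and $\gamma\ell\le1/200$, so it applies. Choose an integer $r\in[\ell/4,\ell/2]$ uniformly at random and remove all of $E_r$. Each link is removed with probability $O(\epsilon)$.

The levels up to $r$ are cut off, so their mass under $\hat a$ rises from at most $\sigma/20$ to at least $\sigma/4$. The norm $\|\hat a\|_1\le2\sigma$ does not change. ∎

### Proof of Proposition 4

Let $\gamma=\epsilon/(1-\epsilon)$. PageRank is proportional to the vector $p$ of the network with conductance $1/2$ on each edge, $\kappa_i=\gamma\deg(i)/2$ and $s=\mathbf 1$. A vertex that becomes isolated has unnormalized weight $\epsilon$.

Replace each edge by a hub linking to its two ends. This hub contributes conductance $1/2$ if both links survive, and nothing otherwise. Edge removal thus corresponds to link removal at the rate $\delta'\in[\delta/2,\delta]$ given by $(1-\delta')^2=1-\delta$. Apply Lemma 5 with $\gamma/2$ and $\delta'$. Then update $\kappa$ and the isolated vertices as in the proof of (10), and normalize as in (9). ∎

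### Proof of Proposition 5

**Upper bound.** We use (9) and hold $\rho$ fixed. Form the undirected bipartite graph on a copy of $\mathcal A$ and a copy of $\mathcal H$, with one edge for each link. Put $\alpha=1-\beta\in[\epsilon/2,\epsilon]$. Consider the network with conductance $\beta$ on each edge and $\kappa_v=\alpha\deg(v)$. Its source is $1$ on authorities and $\rho$ on hubs. Then

$$\sum_{u\sim v}(x_v-\beta x_u)=s_v,\qquad p=\alpha s(I-\beta Q)^{-1},$$

where $Q$ is the transition matrix of the simple random walk. By (1), $\hat a=(1+\beta)p$ on $\mathcal A$. The same relation holds in $\partial G$ with $\tilde p=\alpha s(I-\beta\tilde Q)^{-1}$, where $\tilde Q$ has zero rows at isolated vertices.

Define

$$p_v^*=\frac{\alpha x_v\,\widetilde{\deg}(v)}{1-\delta},\qquad s_v^*=\frac1{1-\delta}\sum_{u\sim v\text{ in }\partial G}(x_v-\beta x_u).$$

Then $p^*(I-\beta\tilde Q)=\alpha s^*$, so $\|\tilde p-p^*\|_1\le\|s-s^*\|_1$. Each edge survives with probability $(1-\delta)^2$, which gives $\mathbb E\|p^*-p\|_1\le3\delta\sigma$.

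Removed pages contribute $\delta\sigma$ to $\mathbb E\|s-s^*\|_1$. The neighbours of $v$ belong to distinct pages, all different from the page of $v$. So, given that $v$ survives,

$$s_v^*-s_v=\sum_{u\sim v}\zeta_u\big[\alpha x_v+\beta(x_v^+-x_u^+)+\beta(x_v^--x_u^-)\big],$$

where the $\zeta_u$ are independent with mean zero, $\mathbb E|\zeta_u|=2\delta$ and $\mathbb E\zeta_u^2\le2\delta$. Here $x^\pm$ are as in Lemma 2, with $\mu=2/\alpha$ and $\tau=\delta\epsilon$.

Bound the first two terms in the bracket by absolute values, and the third by its variance. This gives

$$\mathbb E\|s-s^*\|_1\le3\delta\sigma+2\delta\sum_{u,v}w_{uv}|x_u^+-x_v^+|+\sum_v\Big(2\delta\sum_uw_{uv}(x_u^--x_v^-)^2\Big)^{1/2}.$$

There are at most $2N$ vertices, and $\sum_{u,v}w_{uv}(x_u+x_v)\le2\sigma/\alpha$. By Cauchy–Schwarz and Lemma 2, the right side is at most

$$3\delta\sigma+4\delta\sigma\sqrt{\ln(1/\tau)/\alpha}+6\delta\sqrt{N\sigma}.$$

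By (2), $\|\hat a\|_1\ge\max(\sigma/2,\ \epsilon N)$, so $\sqrt{N\sigma}\le\sqrt{2/\epsilon}\,\|\hat a\|_1$. The upper bound follows from (9).

**Lower bound for RHITS.** Use Example 1 with the same $\ell$ as before. It has $3\ell+1\le1/\delta$ pages. For $2\le j<\ell$, remove the page $k_j$ instead of the link $k_j\to j$. Relative to that earlier removal, one hub is lost and $\lambda$ changes by $O(1/\ell)$. Both $\|\hat a\|_1$ and the mass of $\{0,\dots,j-1\}$ therefore change by $O(1)$.

So $a$ still moves by at least $(cj-C)/\ell$. The page version of (4), together with (3), gives $\mathrm{Page}_{\rm RHITS}\ge c\delta\Lambda_1$.

**Lower bound for RSALSA.** By (3) we may assume that $\epsilon$ is small. Use Example 3 with

$$q=\lfloor\log_2(1/\epsilon)\rfloor,\qquad b=\lfloor(10^4\epsilon q)^{-1/2}\rfloor.$$

Then $\ell=\Theta(\sqrt{\ln(1/\epsilon)/\epsilon})$, $\sigma=\ell+1$, $\gamma\le2\epsilon$ and $W_r=t_r/2$. By (2), $\|\hat a\|_1\le\ell+1+\epsilon b2^q\le2\ell$, and removal can only decrease this norm.

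The levels $\ell-b,\dots,\ell-1$ have in-degree at least $2^{q-1}$. So one of them has $x_j\le\sigma/(\gamma b2^{q-1})$. For $r\le\ell/2$, (11) gives $x_r\le x_j+4b\sigma/t_r$. Since $d_r\le2t_r$ and $\sum_{r\le\ell/2}t_r\le b2^{q/2+1}$,

$$p(\text{levels}\le\ell/2)\le\sigma\big(2^{3-q/2}+8\gamma b\ell\big)\le\ell/100.$$

With probability at least $c\min(1,\delta\ell)$, some authority in $[\ell/4,\ell/2]$ is removed. On this event, each authority $r<\ell/4$ that keeps a backward-link leaves its whole unit of source on the levels up to $\ell/2$. Each keeps a backward-link with probability at least $1/4$, independently of the event.

Conditionally on the event, these levels thus have expected mass at least $\ell/16$ under $\hat a(\partial G)$. The conditional expected change of $a$ is at least $(\ell/16-\ell/100)/(2\ell)\ge1/40$, which proves the lower bound. ∎
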